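# How Many Features Does Multi-group Attribution Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gopalan, Narodytska, Reingold, Sharan and Wieder showed that multicalibrated partitions attribute KL divergence soundly to overlapping sub-populations, and that log-linear MaxEnt does not. We determine how much it costs to repair log-linear models by adding features. For $N$ groups, importance weights bounded by $B$ and Pythagorean error $\beta$, the optimal number of features is $N^{\Theta(\sqrt{(\log B)/\beta})}$. The lower bound allows arbitrary fixed features, any fitting procedure and constant multiaccuracy error. It also yields a sample lower bound of the same form for kernel methods.

For the half of the Pythagorean property that gives soundness and improvement, we find the exponent exactly. With exact multiaccuracy, $k$-wise intersections of groups achieve relative error $\tan^2\frac{\pi}{2k+2}$, and no feature space of dimension $o(N^{k+1})$ achieves a smaller constant.

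## 1 Introduction

Many density-ratio estimators fix a set of features and fit one coefficient to each. Suppose an auditor uses such an estimator to compare last year's loan applicants ($P$) with this year's ($R$). She obtains importance weights $w$, and hence a model $Q=w\cdot P$ for $R$. For each group $C$ in a family $\mathcal C$, she would like to report $D(Q|_C\|P|_C)$ as evidence that the group has changed.

Gopalan et al. [GNRSW22] identified conditions that justify such reports, and called them *multi-group attribution*. For every $C\in\mathcal C$, they ask for multiaccuracy, $Q(C)\approx R(C)$, and for the Pythagorean property,
$$D(R|_C\|Q|_C)+D(Q|_C\|P|_C)\approx D(R|_C\|P|_C).\tag{1}$$
Their Theorem 4.1 derives both from multicalibration. Their Theorem 5.3 gives a four-point example on which MaxEnt, equivalently log-linear KLIEP, violates (1).

### 1.1 Can more features help?

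That example concerns one loss function and one feature set, the group indicators. It disappears once a single interaction term is added. So the auditor might hope to keep her log-linear model and use pairwise intersections, a kernel, or a better loss. For multiaccuracy alone, $N+1$ features suffice at every accuracy. We ask how many features attribution requires when both the features and the fit are chosen optimally.

### 1.2 The Pythagorean inequality

One direction of (1) carries most of its applications. If the left side is at most the right side, then the model does not overstate the divergence in $C$ (*soundness*), and it is no farther from $R|_C$ than $P|_C$ is (*improvement*). The sandwiching bounds of [GNRSW22] also use only this direction. We call this inequality, together with multiaccuracy, *one-sided attribution*. All our lower bounds hold for this weaker requirement.

## 2 Overview of results

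Throughout, $L=\log B$ and $c_0=10^{-7}$; this constant is not optimized. Formal definitions are in Section 3.

### 2.1 The number of features

Let $m(N,\alpha,\beta,B)$ be the least $m$ with the following property. Every family of at most $N$ groups has a feature space of dimension at most $m$ that contains a model with $(\alpha,\beta)$ attribution for every pair $(P,R)$ with $1/B\le R/P\le B$.

**Theorem 2.1.** *Let $B\ge e$, $0<\alpha\le c_0$, $0<\beta\le c_0L$ and $N\ge\max\{B,1/\alpha,(L/\beta)^2\}$. Then, with absolute implied constants,*
$$m(N,\alpha,\beta,B)=N^{\Theta(\sqrt{L/\beta})}.$$

In contrast, the multicalibration algorithm used in [GNRSW22], with exhaustive search as its weak learner, runs in time polynomial in $N$, $B$, $1/\alpha$ and $1/\beta$. No log-linear model on fixed features has size polynomial in these parameters. Centering kernels at the sample points does not avoid the obstacle (Corollary 5.5).

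### 2.2 An exact exponent

For one-sided attribution, the natural unit of error is
$$\Gamma(R\|P)=\sum_x\max_{u\in\mathbb R}\,u\big(R(x)-e^uP(x)\big).$$
Every summand is non-negative. Since $ue^u\ge e^u-1$, the summand at $x$ is at most $R(x)\log\frac{R(x)}{P(x)}-R(x)+P(x)$. Hence $\Gamma(R\|P)\le D(R\|P)$. Put
$$\eta_k=\tan^2\frac{\pi}{2k+2}\le\frac{\pi^2}{4k^2},\qquad\text{so that}\quad \eta_1=1,\quad\eta_2=\tfrac13,\quad\eta_3=3-2\sqrt2 .$$

**Theorem 2.2.** *Fix $\theta>0$, and let $k\ge1$ be the least integer with $\eta_k\le\theta$. In the worst case over families of $N$ groups, $\Theta_\theta(N^k)$ features are necessary and sufficient for one-sided $(0,\theta\,\Gamma(R\|P))$ attribution on all pairs $(P,R)$.*

Thus intersections of groups are optimal features, up to a constant factor in their number. If error is measured relative to $D(R\|P)$, the best constant attainable with $O(N^k)$ features lies between $\eta_k/2$ and $\eta_k$.

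### 2.3 Summary of contributions

1. Section 4 proves the upper bounds. The models are MaxEnt fits under a reweighted loss, with weights given by the reciprocal of a polynomial.
2. Section 5 proves the lower bounds. It gives pairs $(P,R)$ for which attribution forces $Q$ to be close to $R$ itself, and shows that no small feature space fits many such pairs.
3. Appendix A shows that ordinary MaxEnt on intersections, run at its best order up to $K$, has worst-case error $\Theta(1/K)$ for bounded weights. For one-sided attribution, reweighting is therefore quadratically better.

## 3 Notation and Definitions

**Notation.** The domain $\mathcal X$ is finite, $P$ and $R$ have full support, and groups are non-empty. Logarithms are natural. We write $w^*=R/P$ and $f^*=\log w^*$. A pair is *$B$-bounded* if $|f^*|\le L$ everywhere. A model is a distribution $Q=e^f\cdot P$, with weights $w=e^f$. For a signed measure $\mu$ we write $\mu[g]=\sum_x g(x)\mu(x)$. On a Boolean cube, $U$ is the uniform distribution, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with respect to $U$.

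**Attribution.** The *defect* of $Q$ on $C$ is
$$\Delta_C=R(C)\Big(D(R|_C\|Q|_C)+D(Q|_C\|P|_C)-D(R|_C\|P|_C)\Big)=R(C)\,(Q|_C-R|_C)[f].$$
The second equality follows by expanding the divergences. The last expression is unchanged when a constant is added to $f$. If $Q(C)=R(C)$, then
$$\Delta_C=(Q-R)[1_Cf].\tag{2}$$
As in [GNRSW22, Definition 3.1], $Q$ has *$(\alpha,\beta)$ attribution* if $|Q(C)-R(C)|\le\alpha$ and $|\Delta_C|\le\beta$ for all $C\in\mathcal C$. *One-sided* attribution replaces the second condition by $\Delta_C\le\beta$.

**Features.** A *feature space* $\mathcal F$ is a linear space of functions on $\mathcal X$ that includes the constants. It may depend arbitrarily on $\mathcal C$. It *contains* the model $Q$ if $f\in\mathcal F$.

Let $V_k$ be the span of the indicators of intersections of at most $k$ groups, including the constant $1$. Then $\dim V_k\le(N+1)^k$ and $V_jV_k\subseteq V_{j+k}$. The models in $V_1$ are the Gibbs distributions of [GNRSW22].

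## 4 Attribution from reweighted MaxEnt

The first upper bound needs no assumption on the size of the weights.

**Theorem 4.1.** *For all $P,R,\mathcal C$ and $k\ge1$, the space $V_k$ contains a model with one-sided $(0,\eta_k\Gamma(R\|P))$ attribution.*

The idea is to control a convex combination $\rho$ of groups. MaxEnt with its loss weighted by $\rho$ would cancel the corresponding combination of the right sides of (2), but it would lose multiaccuracy. Weighting by $1/p(\rho)$, for a polynomial $p$, preserves multiaccuracy exactly. So we need $1/p(t)$ to be close to $t$.

**Lemma 4.2.** *Let $\eta=\eta_k$. There is a polynomial $p$ of degree $k-1$, positive on $[-1,1]$, such that $\omega(t)=1/p(t)$ and $r(t)=1-tp(t)$ satisfy:*

1. *$0\le\omega(t)-t\le\eta$ on $[0,1]$.*
2. *There are $0=t_0<\dots<t_k=1$ with $\omega(t_j)=t_j+\eta$ for even $j$ and $\omega(t_j)=t_j$ for odd $j$.*
3. *$r(t)\ge0$ and $0\le\omega(t)-t\le2\eta-tr(t)$ on $[-1,1]$.*

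*Proof.* Let $\phi=\pi/(k+1)$. The map $\xi(t)=(1-\eta-2t)/(1+\eta)$ sends $-\eta,0,1$ to $1,\cos\phi,-1$. Let $T_{k+1}$ be the Chebyshev polynomial, and put
$$h(t)=\tfrac\eta2\big(1-T_{k+1}(\xi(t))\big).$$
Define $t_j$ by $\xi(t_j)=\cos((j+1)\phi)$. Then $0\le h\le\eta$ on $[0,1]$, with $h(t_j)=\eta$ for even $j$ and $h(t_j)=0$ for odd $j$. Also $h'(0)=0$. The polynomial $h$ has a simple zero at $-\eta$, and all its other zeros are real and positive.

Set $r=h/(t+\eta)$, so that $r(0)=1$ and $r'(0)=-1/\eta$. Set $p=(1-r)/t$, so that $p(0)=1/\eta$. On $(0,1]$, the bounds $0\le h\le\eta$ say that $1/(t+\eta)\le p\le1/t$. This gives items 1 and 2. It also gives item 3 for $t\ge0$, where $tr\le h\le\eta$.

For $t<0$, write $r(t)=\prod_i(1-t/s_i)$ with $s_i>0$ and $\sum_i1/s_i=1/\eta$. Then $r(t)\ge1+|t|/\eta$, so $0<\omega(t)\le\eta$. Hence $0\le\omega(t)-t\le\eta+|t|\le\eta-tr(t)$. ∎

**Lemma 4.3.** *Let $P,R$ be positive measures, $V$ a linear space of functions and $\omega$ a positive function. There is $f\in V$, depending continuously on $\omega$, such that $Q=e^f\cdot P$ satisfies $(Q-R)[\omega g]=0$ for all $g\in V$.*

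*Proof.* The objective $P[\omega e^f]-R[\omega f]$ is coercive on $V$ and has positive definite Hessian. The stated equations are the optimality conditions of its unique minimizer. Continuity follows from the implicit function theorem. ∎

**Lemma 4.4.** *If $a$ is a continuous map from the probability simplex in $\mathbb R^d$ to $\mathbb R^d$, then some $\lambda$ satisfies $\max_i a_i(\lambda)=\sum_i\lambda_ia_i(\lambda)$.*

*Proof.* By Brouwer's theorem, some $\lambda$ equals the Euclidean projection of $\lambda+a(\lambda)$ onto the simplex. Then $a(\lambda)\cdot(\lambda'-\lambda)\le0$ for all $\lambda'$ in the simplex. ∎

*Proof of Theorem 4.1.* For a distribution $\lambda$ on $\mathcal C$, let $\rho=\sum_C\lambda_C1_C$. Apply Lemma 4.3 to $V_k$ with weight $\omega(\rho)$.

The functions $p(\rho)$ and $p(\rho)1_C$ lie in $V_k$. Taking them as $g$ gives $Q(\mathcal X)=1$ and $Q(C)=R(C)$ for all $C$. Taking $g=f$ and using (2) gives
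$$\sum_C\lambda_C\Delta_C=(Q-R)[\rho f]=(R-Q)\big[(\omega(\rho)-\rho)f\big]\le\eta_k\Gamma(R\|P).$$
The inequality holds because $0\le\omega(\rho)-\rho\le\eta_k$, and $f(x)(R(x)-Q(x))$ is at most the summand of $\Gamma$ at $x$. The defects are continuous in $\lambda$. By Lemma 4.4, for some $\lambda$ the left side equals $\max_C\Delta_C$. ∎

### 4.1 From the inequality to the equality

**Theorem 4.5.** *Let $B\ge e$, $\alpha>0$ and $0<\beta\le L$. Put $k=\lceil2\pi\sqrt{L/\beta}\rceil$ and $\zeta=\min\{\alpha/4,\beta/(16L)\}$. Every family of $N$ groups has a feature space of dimension $O(N^8B^8\zeta^{-4})\,(N+1)^{2k}$ that contains a model with $(\alpha,\beta)$ attribution for every $B$-bounded pair.*

We first arrange that the defects are, up to sign and a small error, the group masses of one non-negative measure. We then cancel that measure by lowering the weights on a set of tiny probability. Write $\eta=\eta_k$, and note that $\eta\le\beta/(16L)$.

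**Lemma 4.6.** *Let $(P,R)$ be $B$-bounded and $S\subseteq\mathcal X$ non-empty. There are $f\in V_{2k}$ and a non-negative $v\in V_k$ such that $Q=e^f\cdot P$ satisfies $Q(S)=R(S)$ and, for every $C\in\mathcal C$,*
$$Q(S\cap C)=R(S\cap C),\qquad\big|(Q-R)[1_{S\cap C}f]+R[1_{S\cap C}v]\big|\le4\eta L\,R(S).$$
*Moreover, $R[1_{S\cap C}v]\le6L\,R(S)$.*

*Proof.* Restrict all measures to $S$. Let $\rho$ be a convex combination of the functions $\pm1_C$. Apply Lemma 4.3 to $V_{2k}$ with weight $\omega(\rho)$, and put $v=2L\,r(\rho)$. Since $p(\rho)V_{k+1}\subseteq V_{2k}$, the measures $Q$ and $R$ agree on $V_{k+1}$. That space contains $1$, every $1_C$, and $\rho\,r(\rho)$.

The product $f(x)(R(x)-Q(x))$ is positive only when $f(x)$ lies between $0$ and $f^*(x)$. So it is at most $L(R(x)+Q(x))$. By item 3 of Lemma 4.2,
$$(Q-R)[\rho f]=(R-Q)[(\omega(\rho)-\rho)f]\le L\,(R+Q)[2\eta-\rho\,r(\rho)]=4\eta L\,R(S)-R[\rho v].$$
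Lemma 4.4, applied to the $2N$ signed constraints, gives the two-sided bound. The last claim follows from that bound, since $(R-Q)[1_Cf]\le2L\,R(S)$ and $\eta\le1$. ∎

*Proof of Theorem 4.5.* Add $\mathcal X$ to the family and count it among the $N$ groups. This leaves $V_{2k}$ unchanged and affects only the implied constant. Merge points that belong to the same groups. This preserves $B$-boundedness, and it preserves the group masses and defects of any model whose weights depend only on group membership. So we may assume $\mathcal X\subseteq\{0,1\}^N$.

*The features.* Let $\delta=\zeta/(2NB^2)$, and let $\ell$ be the least prime that is at least $N^2/\delta^2$. For $a\in\mathbb F_\ell$, let $h_a(x)=\sum_ix_ia^{i-1}$. Two distinct points collide for at most $N$ values of $a$. Let $\mathcal F$ be spanned by the functions $1[h_a=b]\,g$, for $a,b\in\mathbb F_\ell$ and $g\in V_{2k}$. Its dimension is as claimed.

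*The partition.* Given $(P,R)$, let $M=\sum_CR|_C$, a measure of total mass $N$. Choose $a$ so that the sum of $M(x)M(y)$ over colliding pairs $x\ne y$ is at most $N^3/\ell$. The level sets of $h_a$ are the *cells*. A cell $S$ is *heavy* if $M(S)>\delta$, and *light* otherwise.

Let $x_S$ be a point of largest $M$-mass in a heavy cell $S$. That cell contributes at least $M(S)M(S\setminus\{x_S\})$ to the collision sum. So the union $E_1$ of the sets $S\setminus\{x_S\}$ has $M(E_1)\le N^3/(\ell\delta)\le N\delta$.

*The model.* For each light cell take $f_S,v_S$ from Lemma 4.6, and let $u_S=(R[1_{S\cap C}v_S])_{C}\in\mathbb R^N$. By Carathéodory's theorem for cones,
$$\sum_{S\text{ light}}u_S=\sum_{S\in A}\lambda_Su_S\tag{3}$$
for some $\lambda_S\ge0$ and some set $A$ of at most $N$ light cells. Their union $E_2$ has $M(E_2)\le N\delta$. Define $f\in\mathcal F$ by
$$f=\begin{cases}f^*(x_S)&\text{on a heavy cell }S,\\ -\lambda_Sv_S&\text{on }S\in A,\\ f_S&\text{on any other light cell }S.\end{cases}$$
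Let $\tilde Q=e^f\cdot P$, and let $Q$ be its normalization.

*Multiaccuracy.* Let $E=E_1\cup E_2$, so that $M(E)\le\zeta/B^2$. We have $\tilde Q(C\setminus E)=R(C\setminus E)$, and $\tilde Q\le B^2R$ on $E$. Therefore
$$|\tilde Q(C)-R(C)|\le B^2R(C\cap E)\le\zeta R(C).\tag{4}$$
This includes $C=\mathcal X$, so $|Q(C)-R(C)|\le4\zeta\le\alpha$.

*Defects.* Let $e_C=(\tilde Q-R)[1_Cf]$. Its contributions are as follows.

- The points $x_S$ contribute $0$, and $E_1$ contributes at most $LB^2R(E_1)$ in absolute value.
- A light cell $S\notin A$ contributes $-u_S(C)$, with error at most $4\eta LR(S)$.
- A cell $S\in A$ contributes $\lambda_Su_S(C)$, with error at most $P(S)\le BR(S)$. Here we use $|fe^f|\le1$ for $f\le0$.

By (3), the main terms add up to $\sum_{S\in A}u_S(C)$, which lies in $[0,6LR(E_2)]$. Since $B+6L\le2LB^2$ and $R(E)\le M(E)$, we get
$$|e_C|\le4\eta L+2\zeta L\le L.$$

Next we show $|R[1_Cf]|\le2L$. The upper bound follows from $f\le L+e^{f-f^*}-1$ and (4). The lower bound follows from $R[1_Cf]=P[1_Cfe^f]-e_C\ge-1-L$.

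Finally, let $\kappa=R(C)/\tilde Q(C)$, so that $|\kappa-1|\le2\zeta$. Then
$$|\Delta_C|=\big|\kappa e_C+(\kappa-1)R[1_Cf]\big|\le8\eta L+8\zeta L\le\beta.\qquad∎$$

## 5 No attribution from few features

In this section the hard instances live on $\mathcal X=\{0,1\}^{[n]\times[q]}$. The groups are the $N=2nq$ half-cubes obtained by fixing one coordinate, as in the example of [GNRSW22].

**Theorem 5.1.** *Let $k,q\ge1$, $n=7k^2$ and $B\ge e$. There is a finite family of $B$-bounded pairs $(P_\sigma,R_\sigma)$, with $R_\sigma(C)\ge1/4$ for all groups and $P_\sigma,R_\sigma\le2^nB\cdot U$, such that the following holds. If $\mathcal F$ contains a model with one-sided $(c_0,c_0L/k^2)$ attribution for at least a quarter of the indices $\sigma$, then*
$$\dim\mathcal F\ge q^{(k+1)/3}/500.$$
*For $B=e$ the same holds, with a different family, if we require $w\in\mathcal F$ in place of $\log w\in\mathcal F$.*

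Attribution imposes only $O(N)$ constraints, so it usually leaves great freedom in the choice of $Q$. The key observation is that this freedom vanishes when $f^*$ is an affine function of the reciprocal of a count of groups.

**Lemma 5.2 (Rigidity).** *Let $C_1,\dots,C_d$ be groups, with repetition allowed, and suppose that $\nu=\sum_i1_{C_i}\ge1$ everywhere. Suppose that $f^*-L/\nu$ is constant. Then every model $Q$ satisfies*
$$\sum_iR(C_i)\,D(R|_{C_i}\|Q|_{C_i})\le\sum_i\Delta_{C_i}+L\Big(1-\min_i\frac{R(C_i)}{Q(C_i)}\Big).$$

*Proof.* For any $C$,
$$(Q|_C-R|_C)[f-f^*]=D(Q|_C\|R|_C)+D(R|_C\|Q|_C).$$
Hence
$$\Delta_C\ge R(C)D(R|_C\|Q|_C)+L\Big(\frac{R(C)}{Q(C)}Q[1_C/\nu]-R[1_C/\nu]\Big).$$
Sum over the $C_i$ and use $\sum_i1_{C_i}/\nu=1$. ∎

The next two lemmas are standard. The first is the dual form of an approximate-degree bound. The second is the Fourier calculation behind Sherstov's pattern matrix method [She11].

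**Lemma 5.3.** *Let $n=7k^2$, and let $g:\{0,\dots,n\}\to[0,1]$ have $g(0)=1$ and $g(1)\le1/2$. There is a function $\Psi$ on $\{0,1\}^n$, orthogonal to all polynomials of degree at most $k$, with $\|\Psi\|_1=1$ and $\langle\Psi,g(|z|)\rangle\ge1/8$.*

*Proof.* We use the following bound from [NS94]. If a polynomial lies in $[b_1,b_2]$ on $\{0,\dots,n\}$, and its derivative has magnitude at least $\gamma$ somewhere in $[0,n]$, then its degree is at least $\sqrt{\gamma n/(\gamma+b_2-b_1)}$.

A polynomial within $1/8$ of $g$ meets these conditions with $\gamma=1/4$ and $b_2-b_1=5/4$. So its degree is at least $\sqrt{n/6}>k$. By linear programming duality, some $\psi$ on $\{0,\dots,n\}$ annihilates polynomials of degree at most $k$ and has $\sum_j|\psi(j)|=1$ and $\sum_j\psi(j)g(j)\ge1/8$.

Take $\Psi(z)=2^n\psi(|z|)/\binom n{|z|}$. Orthogonality holds because the average of a degree-$k$ polynomial over the slice $|z|=j$ is a polynomial in $j$ of degree at most $k$. ∎

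For $\sigma=(a,b)\in[q]^n\times\{0,1\}^n$, let $x|_\sigma=(x_{i,a_i}\oplus b_i)_{i\in[n]}$ and $\Psi_\sigma(x)=\Psi(x|_\sigma)$.

**Lemma 5.4.** *Let $n$ be arbitrary, and let $\Psi$ be orthogonal to polynomials of degree at most $k$ on $\{0,1\}^n$. For uniform $\sigma$, every point $x$ and every function $\varphi$ on $\mathcal X$,*
$$\mathbb E_\sigma|\Psi_\sigma(x)|=\|\Psi\|_1,\qquad\mathbb E_\sigma\langle\Psi_\sigma,\varphi\rangle^2\le q^{-(k+1)}\|\Psi\|_1^2\|\varphi\|_2^2.$$

*Proof.* The first claim holds because $x|_\sigma$ is uniform. For the second, let $a(T)=\{(i,a_i):i\in T\}$. Averaging over $b$ gives $\sum_{|T|>k}\hat\Psi(T)^2\hat\varphi(a(T))^2$. We have $|\hat\Psi(T)|\le\|\Psi\|_1$. A given set of coordinates can equal $a(T)$ for at most one $T$, and then does so with probability $q^{-|T|}$. Parseval's identity completes the proof. ∎

*Proof of Theorem 5.1.* In the log-linear case take $g(j)=1/(1+j)$. In the linear case take $g(j)=(e^{1/(1+j)}-1)/(e-1)$. Obtain $\Psi$ from Lemma 5.3. Writing $z=x|_\sigma$, define
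$$R_\sigma=\frac{1+|\Psi_\sigma|}2\cdot U,\qquad f^*_\sigma=\frac L{1+|z|}-\lambda,\qquad P_\sigma=e^{-f^*_\sigma}\cdot R_\sigma .$$
Here $\lambda=-\log R_\sigma[e^{-L/(1+|z|)}]\in[0,L]$ normalizes $P_\sigma$. The pair is $B$-bounded and $U/2\le R_\sigma\le2^nU$, which gives the listed properties.

*Step 1: attribution forces approximation.* Fix $\sigma$, and let $Q$ have the stated attribution. Apply Lemma 5.2 to the $n+2$ groups
$$\{z_1=0\},\ \{z_1=1\},\quad\text{and}\quad\{z_i=1\}\ \text{ for } i\in[n].$$
Then $\nu=1+|z|$. The right side of the lemma is at most $(n+2)c_0L/k^2+4c_0L\le13c_0L$.

Now apply the chain rule for KL divergence to the split by $z_1$. The two conditional terms are the first two terms on the left side of the lemma. The marginal term is at most its $\chi^2$ divergence, which is at most $6c_0^2$. So
$$D:=D(R\|Q)\le14c_0L.$$

By Pinsker's inequality, $\sum_x|Q(x)-R(x)|\le\sqrt{2D}$. Since $|s|\le-s+2(e^s-1)_+$ for real $s$, this gives $R[|f-f^*|]\le D+\sqrt{2D}$. When $B=e$, it also gives $R[|w-w^*|]\le e\sqrt{2D}$.

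Put $(u_\sigma,u^*_\sigma)=(f/L,f^*/L)$ in the log-linear case, and $(u_\sigma,u^*_\sigma)=(w,w^*)$ in the linear case. In both cases $u_\sigma\in\mathcal F$ and
$$|u^*_\sigma|\le3,\qquad\langle\Psi_\sigma,u^*_\sigma\rangle\ge\frac{e-1}{8e}>0.07,\qquad\big\|(1+|\Psi_\sigma|)(u_\sigma-u^*_\sigma)\big\|_1\le0.01.\tag{5}$$

*Step 2: truncating the features.* The bound (5) controls $u_\sigma$ only in $L^1$, whereas Lemma 5.4 needs $L^2$. We close this gap by removing one small set that does not depend on $\sigma$.

Let $m=\dim\mathcal F$. By Auerbach's lemma, $\mathcal F$ has a basis $\varphi_1,\dots,\varphi_m$ with $\|\varphi_j\|_1=1$ in which every $u\in\mathcal F$ has coefficients of magnitude at most $\|u\|_1$. Let
$$G=\Big\{x:\sum_j|\varphi_j(x)|\le600m\Big\}.$$
Then $U(G^c)\le1/600$ and $\|\varphi_j1_G\|_2^2\le600m$.

Whenever $\mathcal F$ succeeds on $\sigma$, (5) gives $\|u_\sigma\|_1\le4$, and so
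$$4\sum_j|\langle\Psi_\sigma,\varphi_j1_G\rangle|\ge\langle\Psi_\sigma,u_\sigma1_G\rangle\ge0.06-3\|\Psi_\sigma1_{G^c}\|_1 .$$
For all other $\sigma$ the left side is non-negative. Averaging over $\sigma$ and applying Lemma 5.4,
$$4m\sqrt{600m}\;q^{-(k+1)/2}\ge\frac{0.06}4-\frac3{600}=0.01.$$
Thus $m^3\ge q^{k+1}/10^8$. ∎

By (5), $\langle\Psi_\sigma,u_\sigma\rangle>0$, so $V_k$ fails on every pair in the family. Taking $q=2$ shows that $O(L/\beta)$ groups can already require $2^{\Omega(\sqrt{L/\beta})}$ features.

*Proof of Theorem 2.1.* The upper bound is Theorem 4.5, since $B\le N$ and $1/\zeta\le16N$. For the lower bound, take $k=\lfloor\sqrt{c_0L/\beta}\rfloor\ge1$ and $q=\lfloor N/(14k^2)\rfloor\ge10^5\sqrt N$. Theorem 5.1 then gives $m\ge N^{(k+1)/6}$. ∎

### 5.1 Kernel methods

Fix any function $K:\mathcal X\times\mathcal X\to\mathbb R$. A *kernel method* draws $s$ samples from each of $P$ and $R$. It outputs a model whose log-weights lie in the span of $1$ and the functions $K(x,\cdot)$ at the sample points $x$. The loss and the regularizer are unrestricted.

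**Corollary 5.5.** *In the setting of Theorem 5.1, suppose a kernel method achieves one-sided $(c_0,c_0L/k^2)$ attribution with probability at least $1/2$ on every $B$-bounded pair. Then*
$$2^{n+3}B\,s+1\ge q^{(k+1)/3}/500.$$
*For $B=e$, the same holds for methods whose weights lie in this span.*

*Proof.* Generate the samples by rejection sampling from a stream of uniform points. The expected number of points consumed is $2s\cdot2^nB$. So with probability at least $3/4$, the first $2^{n+3}Bs$ points suffice.

Let $\mathcal F$ be spanned by $1$ and the functions $K(x,\cdot)$ at those points. Its distribution does not depend on $\sigma$, and for each $\sigma$ it contains a successful model with probability at least $1/4$. Hence some realization of $\mathcal F$ succeeds on a quarter of the indices, and Theorem 5.1 applies. ∎

For fixed $B$ and $\beta\le c_0L$, and growing $N$, this gives $s\ge N^{\Omega(\sqrt{L/\beta})}$. The linear case gives $s\ge N^{\Omega(1/\sqrt\beta)}$ for $\beta\le c_0$. It covers the kernel forms of KLIEP and uLSIF, two of the experimental baselines in [GNRSW22]. Choosing among $b$ kernels by cross-validation weakens the bound by at most a factor of $b$.

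### 5.2 The exact threshold

**Theorem 5.6.** *For $k\ge1$ and $0<\theta<\eta_k$, there are $n$ and $c>0$ such that the following holds for every $q$. If $\mathcal F$ contains a model with one-sided $(0,\theta\,\Gamma(R\|P))$ attribution for every pair, then $\dim\mathcal F\ge c\,q^{k+1}$.*

*Proof.* We place the distributions at the points where Lemma 4.2 is tight, and let $R$ approach $P$.

*Step 1: a univariate problem.* Take $p$ and $t_0,\dots,t_k$ from Lemma 4.2. The $k$-th divided difference supplies positive probabilities $\mu_j$ with $\sum_j(-1)^j\mu_jg(t_j)=0$ whenever $\deg g<k$. Let $y_j=2p(t_j)$ for even $j$, and $y_j=0$ for odd $j$. Let $(t,y)$ equal $(t_j,y_j)$ with probability $\mu_j$. On polynomials $g$ of degree less than $k$, consider
$$\Phi(g)=\mathbb E\big[(t\,g(t)-1)(g(t)-y)\big].$$
Its quadratic part is positive definite, because $k$ of the nodes are positive.

By item 2 of Lemma 4.2, $2t_jp(t_j)-1-t_jy_j=-(-1)^j$. So the gradient of $\Phi$ vanishes at $p$. At $g=p$ the integrand equals $\eta_ky_j^2/4$ at every node. Therefore $\min\Phi=\eta_k\mathbb E[y^2]/4$, and in particular
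$$\min\Phi>\theta\,\mathbb E[y^2]/4.\tag{6}$$
By positive definiteness, (6) survives small changes in the coefficients of $\Phi$.

*Step 2: moving to the cube.* Take $n$ large, and move the nodes to distinct multiples of $1/(n-1)$ in $[0,1]$, keeping $\mu_j$ and $y_j$ and preserving (6). On $\{0,1\}^n$ put
$$\chi=(-1)^{z_n},\qquad t=\frac{z_1+\dots+z_{n-1}}{n-1}.$$
Let $y=y_j$ where $t=t_j$, let $y=0$ elsewhere, and let $Y=\chi y$.

Spread mass $\mu_j$ uniformly over the set $\{t=t_j\}$, and mix in a small multiple of $U$. This gives a distribution $P_0$ of full support under which (6) still holds and $z_n$ is an independent fair bit. Let $\mathcal K$ be the set of functions $F$ on $\{0,1\}^n$ that satisfy, under $P_0$,
$$\mathbb E[\chi(F-Y)]=0,\qquad\mathbb E[tF(F-Y)]\le\tfrac\theta4\mathbb E[Y^2],\qquad\mathbb E[F(F-Y)]\le\tfrac\theta2\mathbb E[Y^2].\tag{7}$$
This set is convex and compact, and it contains $Y$.

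It contains no polynomial $F$ of degree at most $k$. For such an $F$, the function $g(t)=\mathbb E[\chi F\mid t]$ is a polynomial of degree less than $k$. Subtracting the first condition in (7) from the second and applying Jensen's inequality would give $\Phi(g)\le\theta\,\mathbb E[y^2]/4$, contradicting (6).

By separation, there is a function $\Psi$, orthogonal to polynomials of degree at most $k$, with $\langle\Psi,F\rangle\ge1$ for all $F\in\mathcal K$.

*Step 3: linearizing attribution.* For each $\sigma$ and small $\varepsilon>0$, take $P(x)\propto P_0(x|_\sigma)$ and $w^*(x)=1+\varepsilon Y(x|_\sigma)$. Taylor expansion gives
$$\Gamma(R\|P)=\tfrac{\varepsilon^2}4\mathbb E[Y^2]+O(\varepsilon^3),\qquad D(R\|P)=\tfrac{\varepsilon^2}2\mathbb E[Y^2]+O(\varepsilon^3).\tag{8}$$
Let $f_\varepsilon\in\mathcal F$ be the log-weights of the promised model. Adding (2) over the two groups defined by $z_n$, where $z=x|_\sigma$, gives
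$$P[f_\varepsilon(e^{f_\varepsilon}-1-\varepsilon Y)]\le2\theta\,\Gamma(R\|P).\tag{9}$$
We have $u(e^u-1)\ge\min(u^2,|u|)/2$, and $P$ is a fixed distribution of full support. So (9) implies $\max|f_\varepsilon|=O(\varepsilon)$. Along a subsequence, $f_\varepsilon/\varepsilon$ therefore converges to some $F_\sigma\in\mathcal F$.

The limit satisfies (7) under $P$. The first condition comes from multiaccuracy. The second comes from averaging (2) over the groups $\{z_i=1\}$ with $i<n$. The third comes from (9).

*Step 4: counting dimensions.* By Jensen's inequality, the conditional mean of $F_\sigma$ given $x|_\sigma$ lies in $\mathcal K$. This conditional mean is the same under $P$ and $U$, so $\langle\Psi_\sigma,F_\sigma\rangle\ge1$. The third condition in (7), together with the full support of $P_0$, gives $\|F_\sigma\|_2\le A$ for a constant $A$ independent of $q$ and $\sigma$.

So the projection of each $\Psi_\sigma$ onto $\mathcal F$ has norm at least $1/A$. Summing Lemma 5.4 over an orthonormal basis of $\mathcal F$ gives
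$$A^{-2}\le\dim\mathcal F\cdot q^{-(k+1)}\|\Psi\|_1^2.\qquad∎$$

*Proof of Theorem 2.2.* Theorem 4.1 gives sufficiency. For $k\ge2$ we have $\theta<\eta_{k-1}$, so necessity follows from Theorem 5.6 with $k-1$ in place of $k$. For $k=1$, take $N$ singleton groups on $N$ points. Exact multiaccuracy then forces $Q=R$, so the dimension must be $N$. ∎

By (8), the proof of Theorem 5.6 also applies to the error bound $\theta'D(R\|P)$ whenever $\theta'<\eta_k/2$. This justifies the remark after Theorem 2.2.

## 6 Related work and discussion

The closest work is [GNRSW22] and its predecessor [GRSW21], which adapted multicalibration [HKRR18] to importance weights. Both give counterexamples for the MaxEnt fit on group indicators. Neither bounds what other features or other fits can achieve. The defect (2) is an analogue for importance weights of the degree-two tests in [GKSZ22].

In supervised learning, Błasiok et al. [BGHKN23] show that loss minimization gives multicalibration for most model sizes, and they prove a matching lower bound for juntas. Appendix A borrows their telescoping idea. Globus-Harris and Livni Navon [GL26] relate calibration guarantees to the expressiveness of a boosting class. The recent lower bounds of [CLNR26, LNR26] concern the sample complexity of unrestricted learners. We know of no earlier bounds on the feature dimension that attribution requires.

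Several of our tools are established ones.

- Approximate degree [NS94] and pattern matrices [She11] are standard routes to dimension lower bounds. Klivans and Sherstov [KS10] use approximate rank to limit agnostic learning with arbitrary features.
- Treating a kernel method as a random feature space follows [KMS20].
- Lemma 4.4 is the fixed-point principle used in deterministic calibration [KF08, FH21].
- Approximation by reciprocals of polynomials is a classical subject [LS88].
- Hashing replaces randomness in the fair classifiers of [CGN19].

The new ingredients are the rigidity lemma, the exactly multiaccurate reweighted fit, and the instances on which that fit is optimal.

Our upper bounds are existence results for given distributions. They do not supply an efficient fitting algorithm, and the resulting weights need not lie in $[1/B,B]$. Our lower bounds do not cover features learned adaptively from the data, which is how multicalibration avoids them.

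Two questions remain open. The first is whether features tailored to a known $P$ can lower the exponent. The second is whether Theorem 4.5 needs its hash features. With intersections alone, we place the order required for two-sided attribution only between $\Omega(\sqrt{L/\beta})$ and $O(L/\beta)$.

## Appendix A: MaxEnt without reweighting

Let $Q_k=e^{f_k}\cdot P$ be the MaxEnt model on $V_k$, that is, the fit of Lemma 4.3 with $\omega=1$. It agrees with $R$ on $V_k$, so it is exactly multiaccurate for $k\ge1$. Let $\beta_k$ be its largest defect in absolute value.

**Theorem A.1.** *For all $P,R,\mathcal C$, we have $\sum_{k\ge1}\beta_k\le2D(R\|P)$. Conversely, for every $K$ there are a family of groups and a $2$-bounded pair for which each of $Q_1,\dots,Q_K$ has a positive defect of at least $1/(32K)$.*

*Proof.* Let $D_k=R[f_k]=D(Q_k\|P)$. Then $0\le D_k\le D(R\|P)$, since $D(R\|P)-D_k=D(R\|Q_k)$. Put $u=f_k-f_{k-1}$, so that $Q_k=e^u\cdot Q_{k-1}$. Since $1_Cf_{k-1}\in V_k$ and $1_Cu\in V_{k+1}$,
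$$-\Delta_C=(R-Q_k)[1_Cu]=(Q_{k+1}-Q_k)[1_Cu]\le\Gamma(Q_{k+1}\|Q_{k-1})\le D(Q_{k+1}\|Q_{k-1})=D_{k+1}-D_{k-1}.$$
The same argument applies to $1-1_C$. Since $(Q_k-R)[f_k]=0$, it bounds $+\Delta_C$ as well. So $\beta_k\le D_{k+1}-D_{k-1}$, and the sum telescopes.

For the converse, take the disjoint union of the cubes $\{\pm1\}^{k+1}$ for $k=1,\dots,K$. Let $P$ spread mass $1/K$ uniformly on each cube, and let the groups be the half-cubes of the individual cubes. On cube $k$, put $\chi=x_1\cdots x_k$ and $w^*=1+(1+x_0)\chi/4$.

The fit separates across the cubes. On cube $k$, the weights of $Q_k$ are $1+\chi/4$: their logarithm has degree $k$, and the residual $x_0\chi/4$ is orthogonal to all polynomials of degree at most $k$. By (2), the defect on the half-cube $\{x_0=-1\}$ is $\frac{\log(5/3)}{16K}>\frac1{32K}$. ∎
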